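# Near-Optimal ℓ₁ Certificates for Multi-Modal Smoothing in Traffic Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

CertTA (Yan et al., USENIX Security 2025) certifies traffic classifiers against attacks that combine padding and delays with packet insertion, substitution and deletion. It samples $d$ of the $n$ packets of a flow and adds Exponential noise to them. Its main theorem charges every sample for the $d$ most heavily perturbed packets, although a typical sample contains few of them.

We prove a stronger theorem for the same smoothed classifier, with $d$ held fixed as in CertTA's theorem. The new robustness region is explicit and contains CertTA's. It is governed by a number $\kappa$, roughly the number of further packets that an attacker must touch to reach half of the samples. Among certificates that know only the length of the clean flow and a bound on its top-class probability, our weighted $\ell_1$ radius is optimal when $\kappa\le1$ or $\kappa$ is an integer. Otherwise it is within a factor $\lceil\kappa\rceil/\kappa$ of optimal. Without discrete perturbations, its ratio to CertTA's $\ell_1$ radius tends to $\max(\kappa,1)$ as the top-class probability tends to one, and $\kappa\sim(\log 2)\,n/d$ when $d$ and $n/d$ grow. For a variant that keeps packets independently with probability $1-2^{-1/K}$, where $K$ is a positive integer, we obtain the optimal radius in closed form whenever at least $K$ original packets survive.

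## 1 Introduction

An attacker who wants to evade a traffic classifier can pad and delay packets, and can also insert, replace or drop them. Randomized smoothing [3] answers such attacks with a guarantee. The defender classifies many randomized copies of a flow and takes a vote. The margin of the vote determines a *robustness region* in which the outcome cannot change.

CertTA [19] gives such a region for additive and discrete perturbations together. Its proof bounds the likelihood ratio of every smoothing sample by that of the worst sample. Packet selection therefore does nothing for the certified *total* amount of padding and delay. Without discrete perturbations, the largest $\ell_1$ ball in CertTA's region is the same for $d=n/10$ as for $d=n$.

In fact the attacker faces a trade-off. Perturbing few packets leaves most samples untouched, and perturbing many dilutes the budget. Finding the best allocation is a non-convex extremal problem on subset sums. We show that an equal split over just enough packets to reach half of the samples is the worst case, up to the rounding of that number of packets.

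**Contributions.** We strengthen Theorem 1 of [19] in three ways.

(i) A Larger Region. Theorem 1 below contains CertTA's region and needs no retraining or additional samples. For $n=100$, $d=10$ and top-class probability $0.99$, the normalized $\ell_1$ radius grows from $3.91$ to $22.98$. With three substituted packets it grows from $0.57$ to $10.08$.

(ii) A Matching Converse. No certificate based on the same information can exceed our radius by more than the factor $\lceil\kappa\rceil/\max(\kappa,1)$. This factor tends to one as $\kappa$ grows, uniformly in the top-class probability.

(iii) An Exact Radius for Independent Selection. At the keep rates $1-2^{-1/K}$, Theorem 2 gives a radius that does not depend on the flow length. It is optimal whenever at least $K$ original packets survive.

The main technical step is a sharp inequality for the largest subset sums of a non-negative vector (Lemma 2).

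## 2 Problem Space and Motivation

**Single-Modal Certificates.** Gaussian smoothing [3] and its adaptations to traffic [13, 17] certify additive changes of a feature vector. RS-Del [10] and AdaptDel [11] certify edits of a sequence, and would count every padded packet as a full edit.

**Multi-Modal Certificates.** Hybrid randomized smoothing [4] gives a Neyman–Pearson certificate for a discrete input and a continuous input that are smoothed independently. Its continuous part is Gaussian and is never subsampled, so only the norm of the perturbation matters. Hierarchical smoothing [15] adds noise to a random subset of entities and limits how many entities are attacked. Neither work treats the allocation of an additive budget among packets that may be dropped. To our knowledge, Theorem 1 of [19] is the best published certificate for that setting. Its bound loses in two places.

(i) Worst-Sample Accounting. All samples are treated as if they contained the $d$ largest perturbations.

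(ii) Saturation. After a single substitution or deletion, the additive radius stays bounded even when the top-class probability tends to one.

**Design Goal.** We want the largest radius that the top-class probability supports. The order $n/d$ can already be obtained by applying a generic divergence certificate [5] to CertTA's mechanism. We show in § 5 that our radius is at least as large as the resulting Kullback–Leibler radius, whose leading constant is not optimal.

**Assumptions and Threat Model.** We use the model of [19, Theorem 1]. A packet has a length, an inter-arrival time, and a *content*, by which we mean all fields that the noise leaves unchanged. The attacker turns a flow $\boldsymbol x$ of $n$ packets into $\tilde{\boldsymbol x}$ in two steps. It first adds $\delta_i^l\ge0$ and $\delta_i^t\ge0$ to the length and inter-arrival time of packet $i$. It then inserts $n^{\rm ins}$, substitutes $n^{\rm sub}$ and deletes $n^{\rm del}$ packets. The other original packets *survive* and keep their order. The base classifier is an arbitrary measurable function.

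## 3 Workflow of the Certificate

Prediction is the same as in CertTA. Certification has three steps. (i) Obtain a lower confidence bound on the top-class probability by Monte Carlo sampling. (ii) For the edit counts of interest, form the function $\Psi$ of Equation (3), a decreasing sum of at most $d$ exponentials. (iii) Solve one scalar equation for the radius, or test a particular perturbation with Equation (5).

## 4 Robustness Certification

We fix notation in § 4.1, prove two lemmas in § 4.2, and combine them in § 4.3. Logarithms are natural, and $v_+=\max(v,0)$.

Table 1: Notations.

| Notation | Description |
|---|---|
| $V$, $m$ | Set of surviving packets, and its size $n-n^{\rm sub}-n^{\rm del}$ |
| $\tilde n$ | Length $n+n^{\rm ins}-n^{\rm del}$ of $\tilde{\boldsymbol x}$; note that $\tilde n\ge m$ |
| $\beta_l,\beta_t$ | Means of the Exponential noises |
| $a_i$ | Normalized perturbation $\delta_i^l/\beta_l+\delta_i^t/\beta_t$ |
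| $a(T)$, $\lVert a\rVert_1$ | $\sum_{i\in T}a_i$, and $a(V)$ |
| $N,\ M,\ b,\ W$ | $\binom nd,\ \binom md,\ \frac12\binom{\tilde n}d,\ M-b$ |

### 4.1 Preliminary of Randomized Smoothing

CertTA's smoothing function selects a uniformly random set of $d$ packets and keeps them in order. It adds independent Exponential noises with means $\beta_l$ and $\beta_t$ to their lengths and inter-arrival times. The same $d$, with $1\le d\le\min(n,\tilde n)$, is used for both flows.

Let $p_A$ and $\tilde p_A$ be the probabilities that the base classifier $f$ outputs the class $y_A$ on a sample from $\boldsymbol x$ and from $\tilde{\boldsymbol x}$, respectively. We are given $p_A\ge1-q$ with $0<q\le1/2$. As in [19], the prediction counts as preserved when $\tilde p_A\ge1/2$. Strict inequality in our conditions gives $\tilde p_A>1/2$ and excludes ties.

In this notation, [19, Theorem 1] states that the prediction is preserved if

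$$\text{the sum of the } d \text{ largest } a_i\ \le\ r_0:=\log\frac{W+(N-M)}{Nq+(N-M)}.\tag{1}$$

The radius $r_*^{\rm add}$ of [19] is $(\beta_l+\beta_t)r_0$. The largest $\ell_1$ ball inside this region has radius $r_0$.

Fix the smoothing function, $n$, $q$ and the edit counts. We call $a$ *certifiable* if $\tilde p_A\ge1/2$ for all flows and base classifiers consistent with these data. The *optimal radius* $r^\star$ is the supremum of all $R$ such that every $a\ge0$ with $\lVert a\rVert_1\le R$ is certifiable.

### 4.2 Analysis of the Multi-Modal Smoothing Mechanism

The first lemma decides whether a given $a$ is certifiable. It is the usual Neyman–Pearson argument [3, 4, 12], specialized by the memorylessness of the noise. We state it for a general selection rule that depends only on the flow length, so that it also serves in § B.

Let $\mathcal T$ be the family of sets $T\subseteq V$ that can be selected. Let $\mu(T)>0$ and $\tilde\mu(T)>0$ be the probabilities of selecting exactly $T$ from $\boldsymbol x$ and from $\tilde{\boldsymbol x}$. Put $w=\sum_T\tilde\mu(T)-1/2$. If $w\le0$, let $\Xi(a)=0$. Otherwise let

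$$\Xi(a)=\min\Big\{\sum_T\theta_T\,\mu(T)\,e^{-a(T)}:\ \theta\in[0,1]^{\mathcal T},\ \sum_T\theta_T\,\tilde\mu(T)=w\Big\}.$$

**Lemma 1.** *The perturbation $a$ is certifiable if and only if $\Xi(a)\ge q$. If $\Xi(a)>q$, then $\tilde p_A>1/2$.*

*Proof.* Suppose $\Xi(a)\ge q$, so that $w>0$. Let $\theta_T$ be the probability that $f$ does not output $y_A$, given that $T$ is selected from $\tilde{\boldsymbol x}$. Then

$$\tilde p_A\ \ge\ \sum_T(1-\theta_T)\tilde\mu(T)=\tfrac12+w-\sum_T\theta_T\tilde\mu(T).$$

When $T$ is selected from $\boldsymbol x$, all noises exceed the corresponding perturbations with probability $e^{-a(T)}$. Conditioned on this event, the sample has the law of a sample from $\tilde{\boldsymbol x}$ with selection $T$. Hence

$$\sum_T\theta_T\mu(T)e^{-a(T)}\le1-p_A\le q.$$

If $\sum_T\theta_T\tilde\mu(T)=\lambda w$ with $\lambda\ge1$, then $\theta/\lambda$ is feasible and $\Xi(a)\le q/\lambda$. So $\Xi(a)\ge q$ excludes $\lambda>1$, and $\Xi(a)>q$ also excludes $\lambda=1$. This proves sufficiency and the strict version.

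Now suppose $\Xi(a)<q$. There is a $\theta\in[0,1]^{\mathcal T}$ with

$$\sum_T\theta_T\tilde\mu(T)>w,\qquad\sum_T\theta_T\mu(T)e^{-a(T)}<q.$$

To obtain it, slightly increase a minimizer if $w>0$, and take a small positive $\theta$ otherwise. Choose flows in which all original, inserted and substituted packets have distinct contents. A sample then reveals which packets were selected.

For each $T\in\mathcal T$, choose a set $E_T$ of samples inside the support of the law given $(\tilde{\boldsymbol x},T)$, with probability $\theta_T$ under that law. This is possible because the noise is continuous. (If $T$ is empty, let $f$ toss a coin with bias $\theta_T$ instead; randomized base classifiers are allowed throughout.) Given $(\boldsymbol x,T)$, the same event has probability $\theta_Te^{-a(T)}$.

Let $f$ output a second class on each $E_T$ and on every sample containing an inserted or substituted packet, and $y_A$ elsewhere. Then $p_A>1-q$ and $\tilde p_A<1/2$. □

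For CertTA's selection rule, and $W>0$, the quantity in Lemma 1 satisfies

$$N\,\Xi(a)=\min\Big\{\sum_{T\subseteq V,\,|T|=d}\theta_Te^{-a(T)}:\ 0\le\theta\le1,\ \sum_T\theta_T=W\Big\}.\tag{2}$$

This involves the $W$ largest of exponentially many subset sums. To obtain a radius we must also minimize it over $a$. The next lemma does so.

Suppose $M/2\le b<M$, and let $k\ge1$ be the least integer with $\binom{m-k}d\le b$. Define

$$N_j=\binom kj\binom{m-k}{d-j},\qquad\kappa=k-\frac{b-N_0}{\binom{m-k}{d-1}},\qquad\bar\kappa=\max(\kappa,1).$$

By Pascal's rule, $\kappa\in(k-1,k]$. It is the point at which the linear interpolation of $j\mapsto\binom{m-j}d$ equals $b$. Put

$$\Psi(R)=\kappa\binom{m-k}{d-1}e^{-R/\bar\kappa}+\sum_{j\ge2}N_j\,e^{-jR/k}.\tag{3}$$

The first coefficient equals $N_0+N_1-b$, so $\Psi(0)=M-b$.

**Lemma 2.** *Let $1\le d\le m$ and $M=\binom md$, and let $b$ be any real number with $M/2\le b<M$. Let $a_1,\dots,a_m\ge0$ have sum at most $R$. If weights $\theta_T\in[0,1]$ on the $d$-subsets of $\{1,\dots,m\}$ have sum $M-b$, then*

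$$\sum_T\theta_Te^{-a(T)}\ge\Psi(R).$$

*Proof.* Since $\Psi$ is decreasing, we may assume $\sum_ia_i=R$. If $k=1$, then $\Psi(R)=(M-b)e^{-R}$, and the claim follows from $a(T)\le R$. Let $k\ge2$, so that $\bar\kappa=\kappa$, and put $h=\min(k,d)$.

Let $S$ be the function on $(0,M]$ whose value on $(i-1,i]$ is the $i$-th smallest subset sum, and let $L(t)=\int_0^tS$. Thus $L(t)$ is the minimum of $\sum_T\theta_Ta(T)$ over weights in $[0,1]$ with sum $t$. The key inequality is

$$L(N_0+\dots+N_J)-L(b)\ \le\ \frac Rk\sum_{j=1}^JjN_j\qquad(1\le J\le h).\tag{4}$$

For $J=h$ the right side is $R\binom{m-1}{d-1}=L(M)$, so (4) holds. This settles $d=1$. We prove (4) for $d\ge2$ in § A.

Partition $(b,M]$ into $I_1=(b,N_0+N_1]$ and consecutive intervals $I_j$ of length $N_j$, for $2\le j\le h$. Put $s_1=R/\kappa$ and $s_j=jR/k$ for $j\ge2$. These levels are non-decreasing, because $2\kappa>2(k-1)\ge k$. Also $|I_j|s_j=jN_jR/k$ for every $j\ge1$. Hence (4) says that the numbers $e_j=\int_{I_j}(s_j-S)$ have non-negative partial sums.

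The left side of the lemma is smallest when $\theta$ is placed on the largest subset sums. The tangent bound for the exponential now gives

$$\sum_T\theta_Te^{-a(T)}\ge\int_b^Me^{-S}\ge\sum_j\int_{I_j}e^{-s_j}(1+s_j-S)=\Psi(R)+\sum_je^{-s_j}e_j.$$

The last sum is non-negative by summation by parts, since $e^{-s_j}$ is positive and non-increasing. □

### 4.3 Robustness Region Derivation

If $W<Nq$, Lemma 1 shows that even $a=0$ is not certifiable, and region (1) is empty. The theorem covers all other cases.

**Theorem 1.** *Consider flows $\boldsymbol x,\tilde{\boldsymbol x}$ as in § 2 and CertTA's smoothing function with the same $d$ on both. Suppose $p_A\ge1-q$ with $0<q\le1/2$, and $W\ge Nq$. Define $\Psi$ by (3) with $b=\frac12\binom{\tilde n}d$, and let $r\ge0$ solve $\Psi(r)=Nq$.*

*(i) We have $\tilde p_A\ge1/2$ if, for some $c\ge0$,*

$$e^{-dc}\ \Psi\Big(\sum_{i\in V}(a_i-c)_+\Big)\ \ge\ Nq.\tag{5}$$

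*In particular, this holds if $\sum_{i\in V}(\delta^l_i/\beta_l+\delta^t_i/\beta_t)\le r$.*

*(ii) Every perturbation in CertTA's region (1) satisfies (5) for some $c\ge0$.*

*(iii) The optimal radius satisfies*

$$r\ \le\ r^\star\ \le\ \frac{\lceil\kappa\rceil}{\max(\kappa,1)}\,r.$$

*In particular, $r^\star=r$ if $\kappa\le1$ or $\kappa$ is an integer.*

*Proof.* We have $b\ge M/2$ because $\tilde n\ge m$, and $b<M$ because $W>0$. So Lemma 2 applies.

(i) Put $a_i'=(a_i-c)_+$. Every $d$-subset satisfies $a(T)\le dc+a'(T)$. By (2) and Lemma 2,

$$N\,\Xi(a)\ge e^{-dc}N\,\Xi(a')\ge e^{-dc}\,\Psi(\lVert a'\rVert_1)\ge Nq.$$

Lemma 1 gives the claim. The $\ell_1$ statement is the case $c=0$.

(ii) Put $\Lambda=\log(W/(Nq))\ge0$. Adding $N-M\ge0$ to the numerator and denominator of a fraction that is at least one cannot increase it. Hence $r_0\le\Lambda$.

Let $c$ be the $d$-th largest $a_i$. Then $dc+\lVert a'\rVert_1$ is at most the sum of the $d$ largest $a_i$, and so at most $\Lambda$. Every exponential in (3) with a non-zero coefficient is at least $e^{-R}$, so $\Psi(R)\ge We^{-R}$. The left side of (5) is therefore at least $We^{-\Lambda}=Nq$.

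(iii) The lower bound is part (i). For the upper bound take any $R>r$. Give perturbation $R/\bar\kappa$ to each of $k=\lceil\kappa\rceil$ surviving packets, and zero to the others.

Put weight one on every $d$-subset that contains at least two of these packets. Spread the remaining weight $N_0+N_1-b\le N_1$ evenly over the subsets that contain exactly one. These weights are feasible in (2). Since $\bar\kappa\le k$,

$$N\,\Xi(a)\le\kappa\binom{m-k}{d-1}e^{-R/\bar\kappa}+\sum_{j\ge2}N_je^{-jR/\bar\kappa}\le\Psi(R)<Nq.$$

By Lemma 1, this perturbation of norm $kR/\bar\kappa$ is not certifiable. Let $R$ decrease to $r$. □

Condition (5) splits a perturbation into a common level $c$ and an excess. Every selected packet pays for the common level. The excess is discounted by a factor of about $\bar\kappa$, whereas (1) charges it in full.

## 5 Evaluation

This section compares certificates analytically and by evaluating their formulas. We report no experiments on trained models. Since the smoothed classifier is unchanged, Theorem 1(ii) shows that certified accuracy cannot decrease.

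### 5.1 Size of the Region

**Corollary 1.** *In the setting of Theorem 1, let $\Lambda=\log(W/(Nq))$. Then*

$$\max\Big\{\Lambda,\ \ \bar\kappa(\Lambda-\log2),\ \ \frac WM\cdot\frac md\,\Lambda\Big\}\ \le\ r\ \le\ \bar\kappa\Lambda,\tag{6}$$

$$(\tilde n-d+1)(1-2^{-1/d})-1\ <\ \kappa+n^{\rm ins}+n^{\rm sub}\ <\ \tilde n(1-2^{-1/d})+1.\tag{7}$$

*Proof.* The coefficients of $\Psi$ sum to $W$, and its decay rates lie between $1/\bar\kappa$ and $1$. This gives $\Lambda\le r\le\bar\kappa\Lambda$.

Next, Pascal's rule and the minimality of $k$ give

$$W=\sum_{i=1}^{k-1}\binom{m-i}{d-1}+(\kappa-k+1)\binom{m-k}{d-1}\le\kappa\binom{m-1}{d-1},\qquad\frac{\binom{m-k}{d-1}}{\binom{m-1}{d-1}}\ge\frac{\binom{m-k+1}d}{M}>\frac12.$$

So the first coefficient of $\Psi$ is at least $W/2$, which gives the second lower bound.

The decay rates, weighted by their coefficients, sum to at most $\sum_jjN_j/k=Md/m$. Jensen's inequality gives $\Psi(R)\ge W\exp(-RMd/(mW))$, and hence the third lower bound.

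For (7), note that $j=k+n^{\rm ins}+n^{\rm sub}$ is the least integer with $\binom{\tilde n-j}d/\binom{\tilde n}d\le1/2$. For $0\le j\le\tilde n-d+1$, this ratio lies between $(1-j/(\tilde n-d+1))^d$ and $(1-j/\tilde n)^d$. Apply the lower estimate at $j$ and the upper estimate at $j-1$, and use $k-1<\kappa\le k$. □

### 5.2 Comparison Across Methods

**CertTA.** Without discrete perturbations, $r_0=\Lambda=\log\frac1{2q}$. By (6), $r/r_0\to\bar\kappa$ as $q\to0$. By (7), $\kappa\sim(\log2)\,n/d$ when $d\to\infty$ and $n/d\to\infty$. If $W>0$ and some packet is substituted or deleted, then $r_0$ stays bounded as $q\to0$, while $r\to\infty$. Table 2 gives numerical values.

Table 2: Normalized $\ell_1$ radii for $n=100$, $d=10$, $q=0.01$.

| $(n^{\rm ins},n^{\rm sub},n^{\rm del})$ | $\kappa$ | CertTA, $r_0$ | Theorem 1, $r$ | Upper bound on $r^\star$ |
|---|---|---|---|---|
| (0, 0, 0) | 6.40 | 3.91 | 22.98 | 25.12 |
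| (3, 0, 0) | 3.60 | 3.46 | 11.91 | 13.23 |
| (0, 3, 0) | 3.40 | 0.57 | 10.08 | 11.85 |
| (0, 0, 10) | 5.73 | 0.21 | 14.50 | 15.19 |

**Divergence Certificates.** Without discrete perturbations, the Kullback–Leibler divergence of the attacked sample from the clean sample is at most $(d/n)\lVert a\rVert_1$, with equality for distinct contents. The corresponding certificate of [5] therefore gives the radius

$$\frac n{2d}\log\frac1{4q(1-q)}.$$

This never exceeds the third lower bound in (6). Its leading constant is $1/2$, whereas Theorem 1 shows that the optimal constant, in the limit above, is $\log2$. With an inserted or substituted packet, this divergence can be infinite.

## 6 Discussion and Related Work

**Length-Dependent Sample Sizes.** Theorem 1 here and Theorem 1 of [19] both require the same $d$ on the two flows. The experiments in [19] set $d$ proportional to the flow length, so an insertion or deletion can change it. Independent selection, as in RS-Del [10], gives samples of proportional size without this difficulty. We treat it in § B.

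**Amplification by Subsampling.** It is well known in differential privacy that subsampling strengthens additive noise. See [16] for groups of records and [18] for coordinate-wise sampling. Our contribution is the worst-case allocation of an $\ell_1$ budget and the radius that results from it.

**Extremal Subset Sums.** Lemma 2 is related to Samuels' conjecture and to the fractional Erdős matching conjecture [1]. Ling [14] recently proved the former, and Han and Nie [8] refined it. For progress on the matching conjecture, see [2, 6, 7]. These results bound the probability that a sum passes one threshold. Their extremal weights change with the threshold, whereas (2) requires a sharp bound on the whole upper part of a single distribution. We do not use them. We do borrow from Frankl [6] the idea of classifying sets by their intersection with the first few elements. Frankl and Kupavskii [7] combine that idea with concentration estimates.

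**Limitations.** For non-integer $\kappa>1$ we determine $r^\star$ only up to the factor in Theorem 1(iii). Optimality refers to the information listed in § 4.1. A certificate that inspects the base classifier, uses the runner-up probability, or exploits repeated packets may do better.

## 7 Conclusion

Packet selection protects against padding and delays much more than CertTA's theorem shows. An equal split over about $\kappa$ packets is essentially the worst additive attack. This yields a region that contains CertTA's, with an $\ell_1$ radius that is optimal up to the rounding of $\kappa$.

## A Supplementary Proof of Lemma 2

We prove (4) for $k,d\ge2$. The idea is to compare two orderings of the $d$-subsets: by weight, and by how many of the $k$ heaviest elements they contain. A second-moment estimate bounds the disagreement between them. We use one external result.

**Hoeffding's comparison theorem** [9, Theorem 4]. *Let $X$ and $X'$ be sums of the same number of uniform draws from a finite list of reals, without and with replacement respectively. Then $\mathbb E F(X)\le\mathbb E F(X')$ for every continuous convex $F$.*

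**Step 1: Parameters.** Put $\ell=m-k$ and $u=\ell-d+1$. By the minimality of $k$, more than half of all $d$-subsets avoid a fixed set of $k-1$ elements. Fewer than half therefore meet it in exactly one element, so $(k-1)\binom{\ell+1}{d-1}<\binom{\ell+1}d$. This means $(k-1)d\le u$. Define

$$\alpha=\frac{k-1}u,\qquad\zeta=\frac du,\qquad\sigma=\alpha+\zeta,\qquad\xi=\frac{(k-1)(d-1)}u,$$

$$\omega=\frac{N_1}{N_0}=\frac{kd}u=\xi+\sigma,\qquad\eta=\frac{N_2}{N_1}=\frac{(k-1)(d-1)}{2(u+1)},$$

$$\rho=\frac b{N_0},\qquad\chi=\frac M{N_0},\qquad s=\rho-\xi.$$

From $(k-1)d\le u$ and $\max(N_0,M/2)\le b<N_0+\binom\ell{d-1}$ we get

$$\alpha\le\tfrac12,\quad\zeta\le1,\quad\xi\le1,\quad\eta\le\tfrac12,\quad1\le\rho\le1+\zeta,\quad1+\omega\le\chi\le2\rho.\tag{8}$$

Put $\nu=1+\sigma/2$. By the convexity of $1/y$,

$$\log\chi=\sum_{i=0}^{d-1}\int_{m-k-i}^{m-i}\frac{\mathrm dy}y\ \ge\ \frac{kd}{m-(k+d-1)/2}=\frac\omega\nu.$$

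Use $\log2<0.7$, the bound $(1+y)\log(1+y)\le y+y^2/2$ for $y\ge0$, and $\log y\le y-1$. They give

$$\omega\le\nu\log(2\rho)=\nu\log2+\nu\log\nu+\nu\log\frac\rho\nu\le0.7\nu+\frac\sigma2+\frac{\sigma^2}8+\rho-\nu.$$

Since $s=\rho-\omega+\sigma$ and $\sigma\le3/2$, it follows that

$$s\ \ge\ 0.3+0.65\,\sigma-\sigma^2/8\ >\ 0.\tag{9}$$

**Step 2: Reduction.** Order the weights as $a_1\ge\dots\ge a_m$. Call $H=\{1,\dots,k\}$ the head and the other $\ell$ elements the tail. Let $R'$ be the total weight of the tail, and put $z=dR'/\ell$. Let $\Omega_j$ be the family of the $N_j$ subsets with $|T\cap H|=j$.

Center the weights by $v_i=a_i-R'/\ell$, and put $Y(T)=v(T\setminus H)$. Then

$$a(T)=z+v(T\cap H)+Y(T).$$

On the head, $v_i\ge v_k\ge0$. On the tail,

$$\sum_{i>k}v_i=0,\qquad\sum_{i>k}v_i^2=\sum_{i>k}a_i^2-\frac{R'^2}\ell\le R'v_k.\tag{10}$$

In particular, $Y$ sums to zero on each $\Omega_j$. For a weight function $P$ on subsets, write $|P|=\sum_TP(T)$, $Y[P]=\sum_TP(T)Y(T)$ and $v[P]=\sum_TP(T)v(T)$.

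Let $\theta$ attain the minimum that defines $L(b)$. Let $U$ be $1-\theta$ restricted to $\Omega_0$, and let $D_j$ be $\theta$ restricted to $\Omega_j$ for $j\ge1$. Then

$$\sum_{j\ge1}|D_j|=|U|+(\rho-1)N_0,\qquad L(b)=bz-\Gamma_0,\quad\text{where }\ \Gamma_0=Y[U]-\sum_{j\ge1}v[D_j].$$

For $J\ge1$ put

$$\Gamma_J=\sum_{T\in\Omega_0\cup\dots\cup\Omega_J}a(T)-L(N_0+\dots+N_J)\ \ge0.$$

The sum of $a(T)$ over $\Omega_0$ is $N_0z$. For $j\ge1$, its sum over $\Omega_j$ is $jN_jR/k-B_j$, where

$$B_j=N_jR'\Big(\frac jk-\frac{d-j}\ell\Big).$$

Hence (4) is equivalent to

$$\Gamma_0-\Gamma_J\le(\rho-1)N_0z+B_1+\dots+B_J.$$

Direct substitution gives $B_1=N_0z(1-\xi)$ and $B_2=N_0z\,\eta(2-\xi+\sigma)$. The bracket in $B_j$ is non-negative at $j=1$ and increases with $j$, so every $B_j\ge0$. Since $\eta=\frac\xi2\cdot\frac u{u+1}$ and $u\sigma\ge3$, we have $\eta(2-\xi+\sigma)\ge\xi(2-\xi)/2$. Therefore

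$$(\rho-1)N_0z+B_1=N_0zs,\qquad N_0zs+B_2\ge N_0z\Big(\rho-\frac{\xi^2}2\Big)\ge N_0z\,\frac\rho2.$$

It thus suffices to prove

$$\Gamma_0-\Gamma_1\le N_0z\,s\qquad\text{and}\qquad\Gamma_0\le N_0z\,\rho/2.\tag{11}$$

The first inequality covers $J=1$, and the second covers all $J\ge2$.

If $v_k=0$, then $Y\equiv0$ by (10), so $\Gamma_0\le0$ and (11) holds. Otherwise, by homogeneity, rescale $a$ so that $v_k=1$.

**Step 3: A Lower Bound on $\Gamma_1$.** Let $\varphi=|D_1|/\sum_{j\ge1}|D_j|$, with $\varphi=0$ if the denominator vanishes. Put $U_1=\varphi U$ and $U_2=(1-\varphi)U$. Then $|U_1|\le|D_1|$ and $|U_2|\le\sum_{j\ge2}|D_j|$. Define

$$E=\sum_TD_1(T)\,v(T\cap H)\ \ge|D_1|,\qquad\Delta=\Big(1-\frac1d\Big)Y[U_1]-\Big(1-\frac1{d-1}\Big)Y[D_1]-E.$$

We claim that

$$\Gamma_1\ge\eta\Delta.\tag{12}$$

If $|D_1|=0$, then $\Delta=0$ and the claim is clear. Otherwise we construct weights $Q$ on $\Omega_2$ and $P$ on $\Omega_1$.

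Each $T\in\Omega_1$ spreads mass $\eta D_1(T)$ evenly over the $(k-1)(d-1)$ sets obtained by replacing one of its tail elements with a new head element. Let $Q$ be the mass received. A set in $\Omega_2$ has $2(u+1)$ possible senders, so $Q\le1$. Let $\pi_i$ be the fraction of the total mass for which the new head element is $i$. Then $\sum_i\pi_i=1$ and $\pi_i\le1/(k-1)$.

Next put $U^+=\varphi\,(U+\rho-1)$ on $\Omega_0$. It satisfies $0\le U^+\le2$, $|U^+|=|D_1|$ and $Y[U^+]=Y[U_1]$. For each $T\in\Omega_0$, each element of $T$ and each $i\in H$, send mass $\eta\,U^+(T)\pi_i/d$ to the set obtained by replacing that element with $i$. Let $P$ be the mass received. A set in $\Omega_1$ has $u$ possible senders, so

$$P\le\frac{2u\eta}{d(k-1)}=\frac{u(d-1)}{(u+1)d}\le1.$$

Both $P$ and $Q$ have mass $\eta|D_1|$. So $\mathbf 1_{\Omega_0\cup\Omega_1}-P+Q$ is feasible for $L(N_0+N_1)$, which gives $\Gamma_1\ge v[P]-v[Q]$. With $\bar v=\sum_i\pi_iv_i$,

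$$v[P]=\eta\Big(\big(1-\tfrac1d\big)Y[U_1]+|D_1|\bar v\Big),\qquad v[Q]=\eta\Big(\big(1-\tfrac1{d-1}\big)Y[D_1]+E+|D_1|\bar v\Big).$$

Subtracting proves (12).

**Step 4: A Second-Moment Estimate.** Let $t\in\{0,\eta\}$ and $\lambda=1-t+t/(d-1)$. Suppose that $A>0$ satisfies

$$\lambda^2(1+\omega)\le4A(1-t),\qquad\chi+(2\lambda-1)\omega\le8A.\tag{13}$$

We claim that

$$\Gamma_0-t\Delta\le N_0zA.\tag{14}$$

Put $\lambda_0=1-t+t/d\in(0,\lambda]$. We have $E\ge|D_1|$, and $v(T\cap H)\ge2$ on $\Omega_j$ for $j\ge2$. Hence

$$\Gamma_0-t\Delta\le\lambda_0Y[U_1]+Y[U_2]-\lambda Y[D_1]-(1-t)|D_1|-\sum_{j\ge2}\big(Y[D_j]+2|D_j|\big).$$

Pointwise, $\lambda_0Y\le AY_+^2+\lambda^2/(4A)$ and $Y\le AY_+^2+1/(4A)$. Put

$$\tau_1=1-t-\frac{\lambda^2}{4A},\qquad\tau_2=2-\frac1{4A}.$$

Using $U_1+U_2\le1$, the bounds on $|U_1|$ and $|U_2|$, and $0\le D_j\le1$, we obtain

$$\Gamma_0-t\Delta\le A\sum_{\Omega_0}Y_+^2+\sum_{\Omega_1}(-\lambda Y-\tau_1)_++\sum_{j\ge2}\sum_{\Omega_j}(-Y-\tau_2)_+.$$

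Let $Z$ be a sum of $d$ independent uniform draws from the tail values $v_i$. By (10), the draws have mean zero and $\mathbb EZ^2\le z$. For uniform $T\in\Omega_j$, the variable $Y(T)$ is a sum of $d-j$ such draws without replacement. Hoeffding's theorem, followed by Jensen's inequality for the $j$ additional draws, gives $\mathbb EF(Y)\le\mathbb EF(Z)$ for every continuous convex $F$. With $\omega'=\chi-1-\omega\ge0$, it follows that

$$\Gamma_0-t\Delta\le N_0\,\mathbb E\big[AZ_+^2+G(-Z)\big],\qquad G(y)=\omega(\lambda y-\tau_1)_++\omega'(y-\tau_2)_+.$$

The conditions (13) say that $\omega\lambda^2\le4A\tau_1$ and $2\omega\lambda+\omega'\le4A\tau_2$. The function $G$ is the maximum of four affine functions $c_1y-c_0$, with $(c_1,c_0)$ equal to

$$(0,0),\qquad(\omega\lambda,\ \omega\tau_1),\qquad(\omega',\ \omega'\tau_2),\qquad(\omega\lambda+\omega',\ \omega\tau_1+\omega'\tau_2).$$

Each pair satisfies $c_1\ge0$ and $c_1^2\le4Ac_0$, so $G(y)\le Ay_+^2$. The expectation is therefore at most $A\,\mathbb EZ^2\le Az$. This proves (14).

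**Step 5: Choice of $t$ and $A$.** Take first $t=0$ and $A=\rho/2$. Then $\lambda=1$, and (13) follows from $1+\omega\le\chi\le2\rho$. This proves the second inequality in (11).

For the first inequality take $A=s$. We have $\Gamma_1\ge t\Delta$ for both values of $t$, so it suffices to verify (13) for one of them.

*Case $\alpha\ge1/4$.* Take $t=0$. By (8), $\omega=\rho-s+\sigma\le1+2\sigma-\alpha-s$. With (9), this gives

$$4s-1-\omega\ \ge\ 5s-2-2\sigma+\alpha\ \ge\ -\tfrac14+\tfrac54\sigma-\tfrac58\sigma^2.$$

The last expression is concave, and it is positive at $\sigma=1/4$ and at $\sigma=3/2$. Since $\sigma$ lies between these values, $1+\omega\le4s$. Using $\xi\le\min(1,\omega)$, we also get

$$\chi+\omega\le2s+2\xi+\omega\le2s+\tfrac32(1+\omega)\le8s.$$

*Case $\alpha<1/4$.* Take $t=\eta$, and put $\psi=2(1-\eta)=2-\xi+\xi/(u+1)$. Then

$$1\le\psi\le2-\xi+\zeta/2,\qquad1\le2\lambda=\psi+\frac{k-1}{u+1}\le\psi+\alpha.$$

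The first condition in (13) reads $4\cdot\frac{(2\lambda)^2}\psi\cdot(1+\omega)\le32s$. We have $(2\lambda)^2/\psi\le\psi+2\alpha+\alpha^2$. The AM–GM inequality and $\omega=\xi+\alpha+\zeta$ give

$$4\cdot\frac{(2\lambda)^2}\psi\cdot(1+\omega)\ \le\ F_1:=\big(3+3\alpha+\alpha^2+\tfrac32\zeta\big)^2.$$

For the second condition, $\chi\le2+2\zeta$ and the same inequality give

$$4\big(\chi+(2\lambda-1)\omega\big)\ \le\ F_2:=8+8\zeta+\big(1+2\alpha+\tfrac32\zeta\big)^2.$$

By (9),

$$32s\ \ge\ F_3:=9.6+20.8(\alpha+\zeta)-4(\alpha+\zeta)^2.$$

On the rectangle $0\le\alpha\le1/4$, $0\le\zeta\le1$, the functions $F_1$ and $F_2$ are convex and $F_3$ is concave. It is therefore enough to compare them at the corners.

| $(\alpha,\zeta)$ | $F_1$ | $F_2$ | $F_3$ |
|---|---|---|---|
| $(0,0)$ | $9$ | $9$ | $9.6$ |
| $(1/4,0)$ | $(61/16)^2<14.54$ | $10.25$ | $14.55$ |
| $(0,1)$ | $20.25$ | $22.25$ | $26.4$ |
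| $(1/4,1)$ | $(85/16)^2<28.23$ | $25$ | $29.35$ |

Thus (13) holds in both cases. This proves (11), and hence (4). □

## B Certification under Independent Selection

We now keep each packet independently, as RS-Del [10] does, and add the same Exponential noises to the kept packets. The base classifier must accept samples of every length. We use the keep rates $\gamma=1-2^{-1/K}$, for which no rounding occurs. The values $K=3,4,7$ give $\gamma\approx0.21,\ 0.16,\ 0.09$, close to the proportions used in [19].

**Theorem 2.** *Let $K\ge1$ be an integer, and keep packets independently with probability $\gamma=1-2^{-1/K}$. Suppose $p_A\ge1-q$ with $0<q\le1/2$, and put $k=K-n^{\rm ins}-n^{\rm sub}$. If $k\ge1$, then $\tilde p_A\ge1/2$ whenever*

$$\sum_{i\in V}\Big(\frac{\delta_i^l}{\beta_l}+\frac{\delta_i^t}{\beta_t}\Big)\ \le\ r^{\rm ind}:=k\log\frac{2^{1/K}-1}{\big(1+2^{\,1+(n^{\rm del}-n^{\rm ins})/K}\,q\big)^{1/k}-1}.$$

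*If moreover $r^{\rm ind}\ge0$ and $m\ge k$, then $r^\star=r^{\rm ind}$. If $k\le0$, or if $k\ge1$ and $r^{\rm ind}<0$, then even $a=0$ is not certifiable.*

*Proof.* Put $\pi=1-\gamma$, and let $\nu(T)=\gamma^{|T|}\pi^{m-|T|}$ for $T\subseteq V$. In Lemma 1,

$$\mu=\pi^{n-m}\nu,\qquad\tilde\mu=\pi^{K-k}\nu,\qquad w=\pi^{K-k}(1-\pi^k).$$

If $k\le0$, then $\Xi\equiv0$ and nothing is certifiable. Let $k\ge1$. Then

$$\Xi(a)=\pi^{n-m}\min\big\{\mathbb E_\nu[\theta_Te^{-a(T)}]:\ 0\le\theta\le1,\ \mathbb E_\nu\theta_T=1-\pi^k\big\}.$$

We claim that for $\lVert a\rVert_1\le R$ this minimum is at least

$$\Phi(R)=(\pi+\gamma e^{-R/k})^k-\pi^k.$$

Fix a feasible $\theta$. Extend $(a_i)_{i\in V}$ by zeros to a large length $m'$. Let $T'$ be a uniform subset of size $d'=\lfloor\gamma(m'-k)\rfloor$, and let $X$ count its elements in a fixed $k$-set. Then

$$\mathbb P(X=0)=\prod_{i=0}^{k-1}\Big(1-\frac{d'}{m'-i}\Big)\ge\pi^k\ge\frac12.$$

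So Lemma 2 applies to $(m',d')$ with $b=\binom{m'-k}{d'}$, for which $\kappa=k$. Raise or lower the weights $\theta_{T'\cap V}$ until their mean is $\mathbb P(X\ge1)$. This changes the objective by at most the change in the mean. Lemma 2 therefore gives

$$\mathbb E\big[\theta_{T'\cap V}\,e^{-a(T'\cap V)}\big]\ \ge\ \mathbb E\big[e^{-XR/k}\mathbf 1_{X\ge1}\big]-\big|\mathbb E\,\theta_{T'\cap V}-\mathbb P(X\ge1)\big|.$$

As $m'\to\infty$, the law of $T'\cap V$ tends to $\nu$, and the law of $X$ tends to $\mathrm{Binomial}(k,\gamma)$. The error term tends to zero, and the claim follows.

If $m\ge k$, the bound is attained. Give perturbation $R/k$ to each of $k$ surviving packets, and let $\theta$ be the indicator that one of them is selected. For $a=0$, the minimum equals $\Phi(0)$ for every $m$.

By Lemma 1, it remains to solve $\pi^{n-m}\Phi(R)\ge q$. We have $\gamma/\pi=2^{1/K}-1$ and $n-m+k=K+n^{\rm del}-n^{\rm ins}$. The inequality therefore reads

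$$\big(1+(2^{1/K}-1)e^{-R/k}\big)^k\ \ge\ 1+2^{\,1+(n^{\rm del}-n^{\rm ins})/K}q,$$

which is equivalent to $R\le r^{\rm ind}$. □
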